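# Locating the Tractability Threshold of Angle-Regularized Multi-class SVM via Spare Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Angular regularization adds to the multi-class support vector machine a smooth penalty that equalizes the singular values of the coefficient matrix. We study how well the resulting objective can be minimized in polynomial time. Consider $K\le D$ classes in $\mathbb R^D$ and penalty weight $\beta$, and let $s$ be the number of dimensions orthogonal to all training samples. If $s\ge K-2$, training is equivalent to a convex program and every local minimum is global. If $s=K-2-q$ with $q\ge1$, we give a randomized polynomial-time algorithm with additive error $O(\beta\frac qK\log D)$. For $K\le D^{1-\epsilon}$ and errors below $1/5$, this order is optimal under Gap-ETH, and it is optimal up to a factor $(\log\log D)^{O(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The lower bounds hold even when orthogonal coefficient vectors of equal length separate the data with zero hinge loss.

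## 1 Introduction

The multi-class support vector machine (MSVM) of Crammer and Singer [2001] learns one coefficient vector per class by convex optimization. To reduce overfitting, Li, Zhou, Xie and Zhang [2017] push these vectors apart with the regularizer

$$\widehat{\mathcal R}(W)=\log\operatorname{tr}(W^\top W)-\tfrac1K\log\det(W^\top W).$$

They call the resulting model AR-MSVM. One of their main arguments for $\widehat{\mathcal R}$ is that its smoothness makes it suitable for optimization, and they prove that a small gradient step on $\widehat{\mathcal R}$ does not decrease the minimal angle. That theorem concerns the regularizer alone. It gives no guarantee once the hinge loss is added, and the combined objective is not convex.

In this paper, we ask how strong such a guarantee can be, for any efficient algorithm. The answer depends on the number $s$ of *spare dimensions*, the directions that no training sample uses. The regularizer can raise small singular values in these directions without changing any training score. With $K-2$ of them the non-convexity disappears, and with one fewer the problem is NP-hard. Table 1 gives the bounds in terms of the *deficit* $q=K-2-s$.

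**Table 1:** Additive error in polynomial time. The lower bounds assume $K\le D^{1-\epsilon}$ and are capped at $1/5$.

| Deficit | Achievable | Not achievable |
|---|---|---|
| $q\le0$ | arbitrarily small | – |
| $q\ge1$ | $O(\beta\frac qK\log D)$, randomized | $o(\beta\frac qK\log D)$, under Gap-ETH |
| $q\ge1$ | | $\beta\frac qK\log D/(\log\log D)^{c}$, NP-hard |

Our contributions are:

- For $q\le0$, we give an exact convex reformulation and show that there are no spurious local minima (Theorem 1).
- For $q\ge1$, we give an approximation algorithm whose error is linear in the deficit (Theorem 2).
- For every $q\ge1$ and $K\le D^{1-\epsilon}$, we construct separable samples that give the lower bounds of Table 1 (Theorem 3).

Section 2 develops the reformulation and the algorithm, and Section 3 proves the lower bounds. Section 4 discusses earlier work and Section 5 concludes.

## 2 Methods

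In this section, we split the objective into a convex part and a remainder that involves only $q+1$ singular values.

### 2.1 Angle-Regularized MSVM

Let $(x_1,y_1),\dots,(x_m,y_m)$ be samples in $\mathbb R^D\times\{1,\dots,K\}$, with $2\le K\le D$. For $W\in\mathbb R^{D\times K}$ with columns $w_k$, the hinge loss is

$$L(W)=\frac1m\sum_{i=1}^m\max\Big\{0,\;1-\min_{k\ne y_i}\langle w_{y_i}-w_k,x_i\rangle\Big\}.$$

The inner minimum is the *margin* of the sample. Given $\lambda,\beta>0$, AR-MSVM minimizes

$$F(W)=L(W)+\frac\lambda2\|W\|_F^2+\frac\beta2\big(\widehat{\mathcal R}(W)-\log K\big),\tag{1}$$

with $F=\infty$ on rank-deficient matrices. We have subtracted a constant from the objective of Li et al. so that all three terms are nonnegative. The last term vanishes exactly when the columns are orthogonal and of equal length. Small multiples of such a matrix show that $F^*=\inf F$ lies in $[0,1]$.

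Let $V$ be the span of the $x_i$, and put

$$s=D-\dim V,\qquad q=K-2-s.$$

Let $P_V$ be the orthogonal projection onto $V$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/K$. The *visible part* of $W$ is $A=P_VW\Pi$. It satisfies $L(W)=L(A)$ and ranges over the space $\mathcal A$ of matrices with columns in $V$ and $A\mathbf 1=0$. Singular values are written $\sigma_1\ge\dots\ge\sigma_K$.

### 2.2 Isolating the Non-convex Part

Define

$$\kappa=\frac{\beta}{2K},\qquad \bar\tau=\frac{\beta}{K\lambda},\qquad B(\tau)=-\frac\beta2\log\Big(1-\frac\tau{\bar\tau}\Big)\quad(0<\tau<\bar\tau).$$

The function $B$ is convex and increasing. Let $\psi(u)=u-1-\log u$. Write $\psi=\psi_++\psi_-$, where $\psi_+(u)=\psi(\max\{u,1\})$ is convex and nondecreasing, and $\psi_-(u)=\psi(\min\{u,1\})$ is nonincreasing.

**Lemma 1.** *For $W$ of full rank, $F(W)$ is the minimum over $\tau\in(0,\bar\tau)$ of*

$$F(W,\tau)=L(W)+\kappa\sum_{i=1}^K\psi\big(\sigma_i(W)^2/\tau\big)+B(\tau).$$

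*The minimizer $\tau(W)$ is given by $1/\tau(W)=1/\bar\tau+K/\|W\|_F^2$.*

**Proof** With $T=\|W\|_F^2$ and $\rho=1/\tau-1/\bar\tau>0$,

$$F(W,\tau)=L(W)+\frac\lambda2T+\frac\beta2\Big(\frac{\rho T}K-1-\log\rho-\frac1K\log\det(W^\top W)\Big).$$

The minimum is at $\rho=K/T$, where this equals (1). □

For any $A\in\mathbb R^{D\times K}$, write $a_i=\sigma_i(A)$ and define

$$\Phi_0(A,\tau)=L(A)+\kappa\sum_{i=1}^K\psi_+(a_i^2/\tau)+B(\tau),$$

$$\Phi(A,\tau)=\Phi_0(A,\tau)+\kappa\sum_{1\le i\le q+1}\psi_-(a_i^2/\tau).$$

**Lemma 2.** *For $A\in\mathcal A$, the minimum of $F(W,\tau)$ over matrices $W$ with visible part $A$ is $\Phi(A,\tau)$. When this value is finite, a minimizer can be computed from a singular value decomposition of $A$.*

**Proof** Projections do not increase singular values, so $\sigma_i(W)\ge a_i$. The matrix $W-A=(I-P_V)W\Pi+W\mathbf 1\mathbf 1^\top/K$ has rank at most $s+1$. Weyl's inequality therefore gives $\sigma_{i+s+1}(W)\le a_i$ for $1\le i\le q+1$. The monotonicity of $\psi_\pm$ now gives $F(W,\tau)\ge\Phi(A,\tau)$.

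For the converse, let $v_1,\dots,v_{K-1}$ be right singular vectors of $A$ that form an orthonormal basis of $\mathbf 1^\perp$. At most $s$ indices $i\in\{1,\dots,K-1\}$ exceed $q+1$. For these indices choose orthonormal $n_i\in V^\perp$, and add $(\tau-a_i^2)_+^{1/2}\,n_iv_i^\top$ to $A$. The result has rank less than $D$, so some unit vector $u$ is orthogonal to its range. Add $\sqrt{\tau/K}\,u\mathbf 1^\top$.

The visible part is unchanged. The squared singular values are now $a_i^2$ for $i\le q+1$, $\max\{a_i^2,\tau\}$ for the other $i\le K-1$, and $\tau$. Hence equality holds. □

We call this minimizer the *completion* of $(A,\tau)$.

**Lemma 3.** *For $0\le d\le K$, the function*

$$h_d(A,\tau)=\sum_{i\le d}(a_i^2/\tau-1)+\sum_{i>d}\psi_+(a_i^2/\tau)$$

*is jointly convex on $\mathbb R^{D\times K}\times(0,\infty)$. In particular, $\Phi_0=L+\kappa h_0+B$ is convex.*

**Proof** The function $u-1-\psi_+(u)$ is nondecreasing, so

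$$h_d=\max_{|I|=d}\Big[\sum_{i\in I}(a_i^2/\tau-1)+\sum_{i\notin I}\psi_+(a_i^2/\tau)\Big].$$

Since $a_i^2/\tau$ is jointly convex, the right side is convex in $(a,\tau)\in\mathbb R^K\times(0,\infty)$. It is invariant under permutations and sign changes of $a$, hence monotone under weak majorization of nonnegative vectors. By Ky Fan's inequalities [Bhatia, 1997], the singular values of a convex combination of matrices are weakly majorized by the same combination of their singular value vectors. The claim follows. □

**Search region** Fix $\varepsilon>0$ and a rational $X\ge\max_i\|x_i\|$, $X>0$, so that $|L(W)-1|\le2X\|W\|_F$. A small multiple of a matrix with orthonormal columns has $F\le1+\varepsilon$. This *trivial candidate* is within $3\varepsilon$ of optimal unless $F^*<1-2\varepsilon$. In that case, any $W^*$ with $F(W^*)\le F^*+\varepsilon$ satisfies $\varepsilon/(2X)\le\|W^*\|_F\le\sqrt{2/\lambda}$. Its visible part $A^*$ and $\tau^*=\tau(W^*)$ therefore satisfy

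$$\|A^*\|_F\le1+\frac1\lambda,\qquad \frac1{\bar\tau}+\frac{K\lambda}2\le\frac1{\tau^*}\le\frac1{\bar\tau}+\frac{4KX^2}{\varepsilon^2}.\tag{2}$$

For rational input, these bounds have polynomial bit length.

### 2.3 The Convex Regime

**Theorem 1.** *Suppose $q\le0$. Then $F^*$ is the infimum of the convex function $\Phi_0$ over $\mathcal A\times(0,\bar\tau)$. From any $(A,\tau)$ in this set with $A\ne0$, one can compute $W$ with visible part $A$ and $F(W)\le\Phi_0(A,\tau)$. Moreover, every full-rank local minimizer of $F$ is global.*

**Proof** Lemmas 1 and 2 give $F^*=\inf\Phi\ge\inf\Phi_0$. Given $A\ne0$, put $\tau'=\min\{\tau,a_1^2\}$. Since $q+1\le1$,

$$\Phi(A,\tau')=\Phi_0(A,\tau')\le\Phi_0(A,\tau).$$

So the completion of $(A,\tau')$ is the required $W$. For $A=0$ we have $\Phi_0\ge1\ge F^*$. This proves the first two claims.

Let $W$ be a full-rank local minimizer and $\tau=\tau(W)$. By Lemma 1, $(W,\tau)$ is a local minimizer of $F(\cdot,\cdot)$. Hence

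$$\Xi=2\kappa W\big((W^\top W)^{-1}-I/\tau\big)$$

is a subgradient of $L$ at $W$. Since $L$ is invariant under translations by $\mathcal A^\perp$, we have $\Xi\in\mathcal A$. In particular $\Xi\mathbf 1=0$, so $W^\top W\mathbf 1=\tau\mathbf 1$. Thus $W$ has a singular value decomposition

$$W=\sum_{i<K}\varsigma_iu_iv_i^\top+\sqrt\tau\,u_Kv_K^\top,\qquad v_K=\mathbf 1/\sqrt K.$$

Because $\Xi v_i\in V$, we have $u_i\in V$ whenever $\varsigma_i^2\ne\tau$. Because $\tau<\|W\|_F^2/K$, some $\varsigma_i^2$ exceeds $\tau$.

Suppose that $\varsigma_j^2<\tau$ for some $j$. Then at most $K-3<s$ of $u_1,\dots,u_{K-1}$ lie outside $V$. So some unit vector $n\in V^\perp$ is orthogonal to all of $u_1,\dots,u_{K-1}$. For small $t$, put

$$U_t=W\Pi+t\,nv_j^\top,\qquad W_t=U_t+\sqrt\tau\,u(t)v_K^\top,$$

where $u(t)$ is the normalized projection of $u_K$ onto the orthogonal complement of the range of $U_t$. Then $W_t\to W$ as $t\to0$, and the visible part is constant. The only change in the spectrum is that $\varsigma_j^2$ becomes $\varsigma_j^2+t^2$. This lowers $F(\cdot,\tau)$, a contradiction.

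So all squared singular values of $W$ are at least $\tau$. On the whole space $\mathbb R^{D\times K}\times(0,\bar\tau)$,

$$F(W',\tau')-\Phi_0(W',\tau')=\kappa\sum_i\psi_-\big(\sigma_i(W')^2/\tau'\big)\ge0.$$

This difference is zero at $(W,\tau)$. Nearby it is at most a constant times the squared distance to $(W,\tau)$, because singular values are Lipschitz and $\psi'(1)=0$. Hence the convex function $\Phi_0$ has no negative directional derivative at $(W,\tau)$. That point therefore minimizes $\Phi_0$, and so it minimizes $F(\cdot,\cdot)$. □

By (2), the ellipsoid method [Grötschel et al., 1988] solves this convex program to accuracy $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. Theorem 1 applies whenever $D\ge m+K-2$, and it applies to any dataset after $K-2$ zero features are appended.

This tractability changes what the regularizer does. The effective penalty $\inf_\tau[\kappa h_0(A,\tau)+B(\tau)]$ is convex and symmetric in the classes. So replacing two visible coefficient vectors by their average never increases it. In this regime, the regularizer does not repel the parts of the vectors that the training data see.

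### 2.4 An Approximation Algorithm

**Theorem 2.** *Suppose $q\ge1$ and the input is rational. A randomized polynomial-time algorithm finds, with probability at least $2/3$, a matrix $W$ with*

$$F(W)\le F^*+\frac{\beta(q+1)}K\big(\log(DK)+7\big).$$

**Proof** We use the inequality of Brudnyi and Ganzburg [1973]. For a convex body $S\subset\mathbb R^n$, a subset $E\subseteq S$ of positive measure, and a polynomial $p$ of degree at most $d$,

$$\sup_S|p|\le\Big(\frac{4n\operatorname{vol}S}{\operatorname{vol}E}\Big)^d\sup_E|p|.\tag{3}$$

Put $d=q+1$ and $C=L+\kappa h_d+B$. By Lemma 3, $C$ is convex, and

$$\Phi(A,\tau)=C(A,\tau)-2\kappa\log\prod_{i\le d}a_i+\kappa d\log\tau.\tag{4}$$

*Algorithm.* Take $\varepsilon=\kappa$ in (2). Starting from its upper end, cover the range of $\tau^*$ by polynomially many intervals $I=[t,2t]$. For each interval let

$$\mathcal B=\{A\in\mathcal A:\|A\|_F\le1+1/\lambda\}\times I,$$

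a convex body of dimension $n\le DK$. Then do the following.

1. Find $z_0\in\mathcal B$ with $C(z_0)\le\min_{\mathcal B}C+\kappa d$.
2. Sample $z=(A,\tau)$ from $S=\{z\in\mathcal B:C(z)\le C(z_0)+\kappa d\}$, within total variation distance $1/12$ of uniform.
3. Form the completion of $z$.

Return the best of these completions and the trivial candidate.

*Error.* We may assume $F^*<1-2\kappa$. Let $z^*=(A^*,\tau^*)$ be as in (2), so that $\Phi(z^*)\le F^*+\kappa$, and consider an interval containing $\tau^*$. Let $P$ and $Q$ hold the top $d$ left and right singular vectors of $A^*$, and define $p(A,\tau)=\det(P^\top AQ)$. Then $|p|\le\prod_{i\le d}a_i$, with equality at $z^*$, where the value is positive.

Put $\Delta=C(z^*)-C(z_0)\ge-\kappa d$ and $\Lambda=\max\{1,\Delta/(\kappa d)\}$. By convexity, $S$ contains the first $1/\Lambda$ of the segment from $z_0$ to $z^*$. Applying (3) on this segment gives

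$$|p(z^*)|\le(4\Lambda)^d\sup_S|p|.$$

Applying (3) on $S$ shows that $|p|\ge(16n)^{-d}\sup_S|p|$ on at least three quarters of $S$. With probability at least $2/3$ the sample is such a point, and then (4) gives

$$\Phi(z)-\Phi(z^*)\le\kappa d-\Delta+2\kappa d\log(64n\Lambda)+\kappa d\log2.$$

Since $2\log\Lambda\le\Lambda$, we have $2\kappa d\log\Lambda-\Delta\le\kappa d$. So the right side is at most $\kappa d(2\log n+12)$. Adding $\kappa$ for the choice of $z^*$ and $\kappa$ for numerical error gives the stated bound.

*Running time.* Write $\mathrm{poly}$ for a polynomial in the input length. On $\mathcal B$, the function $C$ is $2^{\mathrm{poly}}$-Lipschitz, so $S$ contains a computable ball of radius $2^{-\mathrm{poly}}$. Steps 1 and 2 therefore take polynomial time [Grötschel et al., 1988; Dyer et al., 1991].

We have $PQ^\top\in\mathcal A$ and $p(PQ^\top,\tau)=1$. Applying (3) on a segment from the center of that ball to this point gives $\sup_S|p|\ge2^{-\mathrm{poly}}$. A successful sample thus has $a_d\ge2^{-\mathrm{poly}}$, and polynomially many bits of precision suffice to complete it and compare candidates. □

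## 3 Analysis

In this section, we show that the threshold in Theorem 1 and the error in Theorem 2 cannot be improved under standard assumptions.

The *value* of a constraint satisfaction problem (CSP) is the largest fraction of its constraints that one assignment satisfies. We use one hypothesis and one theorem about CSPs.

- **Gap-ETH** [Dinur, 2016; Manurangsi and Raghavendra, 2017]. There are constants $\vartheta<1$ and $\eta_0>0$ such that no randomized $O(2^{\eta_0n})$-time algorithm distinguishes satisfiable 3-CNF formulas with $n$ variables and $O(n)$ clauses from those of value at most $\vartheta$.
- **Low-error PCP** [Dinur, Harsha and Kindler, 2015, Theorem 5.1, the form before their final sequential repetition]. For a constant $c_0$, SAT instances of size $n$ reduce in polynomial time to CSPs of arity $a\le(\log\log n)^{c_0}$ over an alphabet $\Sigma$ with $|\Sigma|^a\le n^{c_0}$. Yes instances become satisfiable. No instances get value at most $2^{-\log n/(\log\log n)^{c_0}}$.

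**Theorem 3.** *Fix $\epsilon>0$. Let the integers $K,q$ and the positive rationals $\lambda,\beta$ be functions of $D$, computable in time polynomial in $D$, with $3\le K\le D^{1-\epsilon}$ and $1\le q\le K-2$ for large $D$. For instances with these parameters, consider the task of finding $W$ with*

$$F(W)\le F^*+\min\Big\{\frac15,\ \beta\frac qK\,g(D)\Big\}.\tag{5}$$

*(a) There is an absolute constant $c$ such that the task is NP-hard for $g(D)=\log D/(\log\log D)^c$.*

*(b) Under Gap-ETH, no randomized polynomial-time algorithm performs the task for any $g(D)=o(\log D)$.*

*Both statements hold even if it is promised that some matrix with orthogonal columns of equal length has zero hinge loss.*

A constant cap in (5) is unavoidable, because the trivial candidate has error at most $1+\varepsilon$.

The proof has two steps. We first encode a CSP in the Euclidean radius of a polytope. We then build a sample on which a well-conditioned classifier of small loss exists only if that polytope is long.

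### 3.1 From Constraints to Polytopes

**Lemma 4.** *Consider a CSP with $n$ variables, alphabet $\Sigma$ of size at least two, and $M$ constraints of arity at most $a$. Let $r\ge1$ and $N\ge|\Sigma|^{ar}\sum_{j\le r}\binom{n+M}j$. In time $N^{O(1)}$ one can construct a rational polytope*

$$\mathcal Q=\{z\in\mathbb R^N:\langle c_l,z\rangle\le1\text{ for all }l\}$$

*with the following properties.*

*(i) If the CSP is satisfiable, $\mathcal Q$ contains a unit vector.*

*(ii) If its value is at most $\vartheta\le1$, every $z\in\mathcal Q$ has $\|z\|^2\le4\vartheta^{r/a}+22/N$.*

**Proof** A *piece* is a single variable or the scope of a constraint. A partial assignment $\alpha$ is *admissible* if its domain is a union of at most $r$ pieces and it violates no constraint whose scope lies in its domain. There are at most $N$ admissible assignments.

For an admissible $\alpha$ whose domain is a union of at most $r-1$ pieces, and a piece $T$, let $E(\alpha,T)$ be the set of its admissible extensions to $\operatorname{dom}\alpha\cup T$. With $\xi=N^{-5}$, impose the following relaxed Sherali–Adams inequalities on variables $\mu_\alpha$:

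$$\mu_\emptyset\le1+\xi,\qquad \mu_\alpha\ge-\xi,\qquad \sum_{\alpha'\in E(\alpha,T)}\mu_{\alpha'}\le\mu_\alpha+\xi,$$

$$\mu_{\alpha'}\le\mu_{\alpha'|_{\operatorname{dom}\alpha\cup\{v\}}}+\xi\qquad(\alpha'\in E(\alpha,T),\ v\in T).$$

Let $\pi_j(S)$ be the probability that the scopes of $j$ independent uniformly random constraints have union $S$. These probabilities can be computed recursively. Let $\omega_\alpha$ be the least multiple of $1/N$ that exceeds $\sqrt{\pi_r(\operatorname{dom}\alpha)}$, and put $z_\alpha=\omega_\alpha\mu_\alpha$. Fill the remaining dimensions with coordinates bounded by $1/N$ in absolute value. Every inequality holds strictly at the origin, so the resulting polytope has the required form.

For (i), let $\mu$ be the indicator of the restrictions of a satisfying assignment. This point is feasible and has $\|z\|^2\ge\sum_S\pi_r(S)=1$. Scale it toward the origin.

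For (ii), let $\mu^+$ be the positive part of a feasible $\mu$. It satisfies the same inequalities with slack $\xi'=(N+1)\xi$. Following a chain of at most $r$ extensions from $\emptyset$ gives $\nu_\alpha:=\mu^+_\alpha+\xi'\le2$.

Fix $\alpha$ whose domain is a union of at most $r-1$ pieces. Assign the variables independently, giving $v$ the value $\alpha'(v)$ with probability at least $\mu^+_{\alpha'}/\nu_\alpha$ for each $\alpha'\in E(\alpha,\{v\})$. For a scope $T$, let $p_T$ be the largest $\mu^+_{\alpha'}$ over $E(\alpha,T)$, or zero if this set is empty. The constraint is then satisfied with probability at least $((p_T-\xi')_+/\nu_\alpha)^a$.

Averaging over constraints and using Jensen's inequality gives $\mathbb E_T\,p_T\le\vartheta^{1/a}\nu_\alpha+\xi'$. Therefore

$$\mathbb E_T\sum_{\alpha'\in E(\alpha,T)}(\mu^+_{\alpha'})^2\le\nu_\alpha\,\mathbb E_T\,p_T\le\vartheta^{1/a}(\mu^+_\alpha)^2+6\xi'.$$

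Put $\Psi_j=\sum_\alpha\pi_j(\operatorname{dom}\alpha)(\mu^+_\alpha)^2$. Multiplying the last inequality by $\pi_j(\operatorname{dom}\alpha)$ and summing over $\alpha$ gives

$$\Psi_{j+1}\le\vartheta^{1/a}\Psi_j+6N\xi'\qquad(j<r).$$

Since $\Psi_0\le2$ and $r\le N$, we get $\Psi_r\le2\vartheta^{r/a}+12/N^2$. Finally, $\omega_\alpha^2\le2\pi_r(\operatorname{dom}\alpha)+2/N^2$ and $|\mu_\alpha|\le2$, so

$$\|z\|^2\le2\Psi_r+2N\xi^2+8/N+1/N\le4\vartheta^{r/a}+22/N.\qquad\square$$

### 3.2 From Polytopes to Training Samples

**Lemma 5.** *Let $\mathcal Q=\{z\in\mathbb R^N:\langle c_l,z\rangle\le1\text{ for all }l\}$ be rational. Let $1\le q\le K-2$, $D\ge K(N+4)$ and $b=\lceil q/3\rceil$. In time polynomial in $D$ and the size of $\mathcal Q$, one can construct a sample in $\mathbb R^D$, with all $K$ labels present and deficit exactly $q$, such that the following hold.*

*(i) If $\mathcal Q$ contains a unit vector, some $W$ with orthogonal columns of equal length has $L(W)=0$. This length is known from the construction and is polynomially bounded.*

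*(ii) If $\mathcal Q$ lies in the ball of radius $\gamma\in[1/D,1]$ about the origin, every full-rank $W$ with $L(W)\le1/4$ satisfies*

$$\widehat{\mathcal R}(W)-\log K\ge\frac bK\log\frac1{724\gamma^2},\qquad \frac{\sigma_1(W)}{\sigma_K(W)}\ge\frac1{14\gamma}.$$

**Proof** *Classes and coordinates.* Note that $3b\le q+2\le K$. Partition the classes into groups $G_i=\{i',i''\}\cup R_i$ for $i=1,\dots,b$. Take $|R_i|=1$ for $i<b$ and $|R_b|=K-3b+1$. Let $O_i$ be the complement of $G_i$.

Split the standard basis of $\mathbb R^D$ as follows:

- for each group $i$, two vectors $f_i,e_i$ and a block $Z_i$ of $N$ vectors;
- $K-3b$ *free* vectors, noting that $K-3b\ge s=K-2-q$;
- the remaining vectors $h_1,\dots,h_H$, where $H\ge K$.

*Intended solution.* Given a unit vector $z\in\mathcal Q$, define $W^\circ$ by rows. For group $i$ put $g=|R_i|$. The following rows vanish outside $G_i$, and on $(i',i'',R_i)$ they equal

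$$f_i:\ \frac{(1,1,1,\dots,1)}{\sqrt{g+2}},\qquad e_i:\ \frac{(g,0,-1,\dots,-1)}{\sqrt{g(g+1)}},\qquad Z_i:\ z\,\frac{(1,-g-1,1,\dots,1)}{\sqrt{(g+1)(g+2)}}.$$

The free rows form an orthonormal basis of the zero-sum vectors supported on $R_b$. The rows $h_j$ are zero. The $3b$ displayed patterns and the free rows form an orthonormal basis of $\mathbb R^K$, so $W^{\circ\top}W^\circ=I$.

*Tests.* A test is a vector $x$ together with a set $T$ of classes. We use the following tests, none of which depends on $z$.

1. $(f_i,G_i)$.
2. $(-f_i,O_i)$, and $(-f_i+y/(2K),O_i)$ for each $y\in Z_i$.
3. $(-e_i,R_i)$, and $(-e_i+y/(2K),R_i)$ for each $y\in Z_i$.
4. $(2e_i-c_l,\{i'\})$ for each $l$, with $c_l$ placed in block $Z_i$.
5. $(2e_1+y,\{1'\})$ for all but $s$ of the free vectors $y$.

Under $W^\circ$, every class in $T$ attains the top score at $x$. This is clear for test 1. In tests 2 and 3, the classes in $T$ have equal scores. They lead by at least $1/K$ before the perturbation, which changes score differences by at most $1/K$.

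For test 4, take $k\ne i'$. The vector $w^\circ_{i'}-w^\circ_k$ has $e_i$-component $t\ge1/\sqrt2$ and $Z_i$-component $t'z$ with $0\le t'\le\sqrt3\,t$. So the score difference is $2t-t'\langle c_l,z\rangle\ge0$. In test 5, it is at least $\sqrt2-1$.

*The sample.* Let $\delta=D^{-4}/100$. Include

- $(x+h_k,k)$ for each test $(x,T)$ and each $k\in T$;
- $(3\delta e_1\pm h_j,1')$ for each $j\le H$.

Then add equally many copies of $(\eta h_1,1)$, where $m$ is the final sample size and $\eta=\delta/(3m)$. Test 1 supplies every label. The samples span all coordinates except $s$ of the free ones, so the deficit is $q$.

*Proof of (i).* Add $\delta h_k$ to column $k$ of $W^\circ$ for each $k$, and multiply the matrix by $1/(\delta\eta)$. The columns stay orthogonal and of equal length. The three kinds of samples have margins at least $1/\eta$, $(3/\sqrt2-1)/\eta$ and $1$, so the hinge loss is zero.

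*Proof of (ii).* Suppose $L(W)\le1/4$. The sample $(\eta h_1,1)$ has weight $1/2$, so its margin is at least $1/2$. This forces $\|W\|_F\ge1/(3\eta)=m/\delta$. Every sample has margin at least $-m$. The conclusions are scale invariant, so we rescale to $\|W\|_F=1$. All margins are then at least $-\delta$.

The samples $3\delta e_1\pm h_j$ give $|\langle w_{1'}-w_k,h_j\rangle|\le6\delta$. So the entries of each row $h_j$ differ by at most $12\delta$. Consequently, for every test $(x,T)$,

$$\langle w_k-w_{k'},x\rangle\ge-13\delta\qquad(k\in T,\ k'\text{ arbitrary}).\tag{6}$$

By tests 1 and 2, row $f_i$ is constant on $G_i$ and on $O_i$ up to $13\delta$. By tests 2 and 3, each row of $Z_i$ is constant on $O_i$ and on $R_i$ up to $52K\delta$.

Let $n_i$ be the norm of row $e_i$, and let $\zeta$ be the $Z_i$-component of $w_{i'}-w_k$. Test 4 and (6) give $\langle c_l,\zeta\rangle\le3n_i+13\delta$ for all $l$. Hence $\zeta\in(3n_i+13\delta)\mathcal Q$, and

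$$\|\zeta\|\le\gamma_i:=\gamma(3n_i+13\delta).\tag{7}$$

Now consider the vectors $v\in\mathbb R^K$ that sum to zero on every group and are orthogonal to all rows $e_i$ and all free rows. These are $K-b$ linear conditions, so we can choose $b$ orthonormal such vectors $v_1,\dots,v_b$.

Fix $k_i\in R_i$, and let $\zeta_i'$ and $\zeta_i''$ be the $Z_i$-components of $w_{i'}-w_{k_i}$ and $w_{i''}-w_{k_i}$. By (7), $\|\zeta_i'\|\le\gamma_i$ and $\|\zeta_i''\|\le2\gamma_i$. Up to an error of $52K^{3/2}\delta$ in each coordinate, $Wv_j$ equals $v_j(i')\zeta_i'+v_j(i'')\zeta_i''$ on each block $Z_i$ and vanishes elsewhere. By orthonormality of the $v_j$,

$$\sum_{j=1}^b\|Wv_j\|^2\le10\sum_i\gamma_i^2+2bD(52K^{3/2}\delta)^2\le180\gamma^2\sum_in_i^2+9000D^5\delta^2.$$

Let $t_+$ and $t_-$ be the sums of the $b$ largest and the $b$ smallest eigenvalues of $W^\top W$. Ky Fan's principle gives $t_-\le\sum_j\|Wv_j\|^2$ and $\sum_in_i^2\le t_+$. Also $9000D^5\delta^2\le D^{-3}\le\gamma^2t_+$, because $t_+\ge1/D$. Therefore

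$$t_-\le181\gamma^2t_+,$$

which gives the bound on $\sigma_1/\sigma_K$.

By the AM–GM inequality, the product of these $2b$ eigenvalues is at most

$$\Big(\frac{t_+t_-}{b^2}\Big)^b\le(724\gamma^2)^b\Big(\frac{t_++t_-}{2b}\Big)^{2b}.$$

A second application, with the $2b$ eigenvalues replaced by their mean, gives

$$\det(W^\top W)\le(724\gamma^2)^b\big(\operatorname{tr}(W^\top W)/K\big)^K.$$

This is the bound on $\widehat{\mathcal R}$. □

### 3.3 Proof of Theorem 3

We may assume that $1/\epsilon$ is an integer. Given a CSP, apply Lemma 4 and put

$$\gamma^2=4\vartheta^{r/a}+22/N,\qquad D=(N+4)^{1/\epsilon}.$$

Then $D\ge K(N+4)$ and $\gamma\ge1/D$, so Lemma 5 applies. Multiply all samples by a factor large enough that the correspondingly shrunken solution of Lemma 5(i) has

$$\frac\lambda2\|W\|_F^2\le\min\Big\{\frac1{20},\frac\beta K\Big\}.$$

Lemma 5(ii) is unaffected by this scaling.

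If the CSP is satisfiable, the promise holds, and any $W$ satisfying (5) has

$$L(W)\le\frac14,\qquad \widehat{\mathcal R}(W)-\log K\le\frac{2(1+qg(D))}K\le\frac{6b(1+g(D))}K.$$

If the value is at most $\vartheta$, Lemma 5(ii) rules out such a $W$ as soon as

$$6(1+g(D))<\log\frac1{724\gamma^2}.\tag{8}$$

Under (8), we can therefore decide which case holds by running the algorithm with a clock and checking its output against Lemma 5(ii).

For (a), use the low-error PCP with $r=1$ and $n\le N\le n^{O(1)}$. Then $\log D=\Theta(\log n)$ and

$$\log(1/\gamma^2)=\Omega\big(\log n/(\log\log n)^{2c_0}\big).$$

So (8) holds for large $n$ with $c=2c_0+1$.

For (b), start from a Gap-ETH instance. Take $r=\lceil\theta n\rceil$ for a small constant $\theta>0$, and the least $N$ allowed by Lemma 4. Then

$$8^r\le N\le2^{O(\theta\log(1/\theta))n}.$$

The reduction and the algorithm together run in time $D^{O(1)}$, with an exponent independent of $\theta$. Fix $\theta$ so small that this time is $O(2^{\eta_0n})$. Now $\log(1/\gamma^2)=\Omega(n)$, whereas $g(D)=o(n)$. So (8) holds for large $n$, contradicting Gap-ETH. □

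The obstruction is not specific to the log-determinant. Under the same promise and parameter range, the second bound of Lemma 5(ii) shows that it is NP-hard to find *any* $W$ with hinge loss at most $1/4$ and condition number at most $D^{1/(\log\log D)^c}$. No other choice of regularizer can efficiently guarantee uniform singular values together with small loss, unless NP is tractable.

## 4 Related Work

### 4.1 Angular Regularizers

Li et al. [2017] minimize (1) by stochastic subgradient descent, without a guarantee on the objective value. The closest later work is that of Xie et al. [2018] on metric learning. They describe orthogonality-regularized objectives, including a log-determinant one, as NP-hard, and replace them by convex approximations whose error they leave open. Jalali et al. [2017] design convex penalties that promote orthogonality. We know of no earlier exact reformulation, approximation guarantee or inapproximability bound for (1).

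Two ideas in Section 2 have precedents. Raising small eigenvalues to a common level, as in Lemma 2, also occurs in the cluster norm of Jacob et al. [2008]. Using an unused direction to escape a non-global point is familiar from low-rank semidefinite programming [Burer and Monteiro, 2005].

### 4.2 Norm and Determinant Maximization

Maximizing the Euclidean norm over a polytope is NP-hard [Bodlaender et al., 1990]. Bellare and Rogaway [1995] and Brieden [2002] derived inapproximability results for quadratic programming and norm maximization from proof systems. Lemma 4 belongs to this line. It uses the relaxation of Sherali and Adams [1990], and a subexponential repetition in the spirit of Manurangsi and Raghavendra [2017]. What we add is Lemma 5, which turns a gap in the radius into $\lceil q/3\rceil$ small singular values, using only separable classification constraints and leaving exactly $K-2-q$ dimensions spare.

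For choosing a maximum-determinant subset of given vectors, the best possible error in the normalized log-determinant is a constant [Di Summa et al., 2015; Nikolov, 2015]. Theorems 2 and 3 show that under a hinge loss it grows with $\log D$.

## 5 Conclusion

We have located the boundary of efficient training for AR-MSVM. With $K-2$ spare dimensions, the objective is equivalent to a convex one, whose penalty no longer repels the visible coefficient vectors. With a deficit $q\ge1$, error $O(\beta\frac qK\log D)$ is achievable. For $K\le D^{1-\epsilon}$ and errors below $1/5$, this order is optimal under Gap-ETH.

The lower bounds are worst-case statements, and they concern singular values rather than the minimal angle itself. It remains open to cover $K$ proportional to $D$, and to remove the $(\log\log D)^c$ factor from the NP-hardness bound.

## References

[Bellare and Rogaway, 1995] M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69, 1995.

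[Bhatia, 1997] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[Bodlaender et al., 1990] H. Bodlaender, P. Gritzmann, V. Klee, and J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 10, 1990.

[Brieden, 2002] A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28, 2002.

[Brudnyi and Ganzburg, 1973] Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

[Burer and Monteiro, 2005] S. Burer and R. Monteiro. Local minima and convergence in low-rank semidefinite programming. *Mathematical Programming*, 103, 2005.

[Crammer and Singer, 2001] K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2, 2001.

[Di Summa et al., 2015] M. Di Summa, F. Eisenbrand, Y. Faenza, and C. Moldenhauer. On largest volume simplices and sub-determinants. In *SODA*, 2015.

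[Dinur, 2016] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

[Dinur, Harsha and Kindler, 2015] I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *STOC*, 2015. arXiv:1505.06362.

[Dyer et al., 1991] M. Dyer, A. Frieze, and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *JACM*, 38, 1991.

[Grötschel et al., 1988] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[Jacob et al., 2008] L. Jacob, F. Bach, and J.-P. Vert. Clustered multi-task learning: a convex formulation. In *NIPS*, 2008.

[Jalali et al., 2017] A. Jalali, M. Fazel, and L. Xiao. Variational Gram functions: convex analysis and optimization. *SIAM Journal on Optimization*, 27, 2017.

[Li et al., 2017] J. Li, H. Zhou, P. Xie, and Y. Zhang. Improving the generalization performance of multi-class SVM via angular regularization. In *IJCAI*, 2017.

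[Manurangsi and Raghavendra, 2017] P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*, 2017.

[Nikolov, 2015] A. Nikolov. Randomized rounding for the largest simplex problem. In *STOC*, 2015.

[Sherali and Adams, 1990] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

[Xie et al., 2018] P. Xie, W. Wu, Y. Zhu, and E. Xing. Orthogonality-promoting distance metric learning: convex relaxation and theoretical analysis. In *ICML*, 2018. arXiv:1802.06014.
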